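\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}

\title{\Large\bf A characterization of hierarchies of extreme rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which rules on the single-peaked domain of a finite tree can be built by composing extreme rules. They are the unanimous and strategy-proof rules that compromise only at junctions and under which winning coalitions for the branches at a node always have a common member. With $n$ agents, the anonymous ones are the medians with $n-1$ phantom voters placed at leaves and junctions. In particular, for odd $n\ge 3$, majority rule can be built only if the tree is a line. On a tree with $k$ leaves, a composition can be free of veto power if and only if $n>k$. When $n=k+1$, this takes $2^{\Theta(k)}$ applications of extreme rules.
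\end{abstract}

\newpage

\section{Introduction}

When preferences are single-peaked on a line, two rules serve as building blocks for the others: choose the leftmost peak, and choose the rightmost peak. Majority rule, for example, is obtained by letting each majority coalition nominate its leftmost peak and then choosing the rightmost nominee. \cite{moulin} showed that formulas of this kind, with constants added, describe all strategy-proof rules that depend only on the peaks. \cite{bp} study the counterparts of the two rules on a tree. The \emph{extreme rule} of a leaf picks, from the subtree spanned by the peaks, the node nearest to that leaf. They prove that a minimally rich domain is single-peaked on the tree precisely when all extreme rules are strategy-proof on it. So the extreme rules are enough to recover the domain. We ask whether they are also enough to recover its strategy-proof rules.

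To make the question precise, we arrange the agents in a \emph{hierarchy} of councils. A council consists of agents and lower councils, and it applies an extreme rule to their proposals. Every hierarchy is unanimous and strategy-proof on the single-peaked domain. Theorem~\ref{t1} shows that two further conditions identify the rules obtained in this way. First, if we take one winning coalition for each branch at a node, some agent belongs to all of them. Second, an outcome that is nobody's peak must be a node of degree at least three. Without the second condition we obtain exactly the rules that can be composed from unanimous and strategy-proof two-agent rules. Theorem~\ref{t2} shows that the anonymous rules in this larger class are the medians of the $n$ peaks and $n-1$ phantom voters. Moulin's two descriptions of strategy-proof rules, by composition and by phantoms, thus pick out the same anonymous and unanimous rules on every tree. For odd $n\ge3$, both miss majority rule as soon as the tree is not a line.

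The number $k$ of leaves governs what hierarchies can achieve. The best guarantee they offer for the total distance to the peaks tends to $k-1$ times the optimum as $n$ grows (Corollary~\ref{c1}). They can avoid veto power only when $n>k$, and at $n=k+1$ they need exponentially many councils to do so (Theorem~\ref{t3}). On a star, for instance, consider the rule that selects a leaf if at least $k$ of the $k+1$ agents rank it first, and the center otherwise. This rule is a hierarchy of extreme rules, but its smallest hierarchy has $2^{\Theta(k)}$ councils.

One line of earlier work describes all strategy-proof rules on a tree. The closest result is that of \cite{danilov}, who builds them from dictatorial and constant rules by repeatedly taking medians of three. \cite{sv} describe them path by path, \cite{np} by winning coalitions, and \cite{sav} by formulas in a median semilattice. We use the description of Nehring and Puppe. Our first condition has the form of their intersection property, which on a tree constrains only pairs of coalitions. To our knowledge, the rules generated by extreme rules, or by two-agent rules, have not been determined before. Our results show that on any tree other than a line, unanimous and strategy-proof two-agent rules cannot do the work of Danilov's median, and they identify exactly which rules are lost.

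A second line studies hierarchies for a choice between two alternatives, beginning with the representative systems of \cite{murakami} and \cite{fishburn}. In circuit complexity, \cite{cohen} and \cite{kp} relate circuits of threshold gates to the condition that any $k$ zeros of a Boolean function share a zero coordinate. Our condition is similar, but a council on a tree acts as a disjunction on some branches and as a conjunction on others, and one hierarchy has to be correct on all branches at once. Two of our arguments adapt known techniques. The induction in Claim~\ref{cl1} is an interpolation argument in the style of \cite{baker}. The lower bound in Theorem~\ref{t3} adapts the counting method of \cite{haken} for resolution proofs of the pigeonhole principle, in the monotone form found in \cite{beame} and \cite{buss}.

Section~\ref{model} sets out the model. Section~\ref{hier} defines hierarchies and records their elementary properties. Section~\ref{main} contains the results and their proofs.

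\section{Model}\label{model}

The alternatives are the nodes of a finite tree $G=(X,E)$ with $|X|\ge3$, and $d$ is the distance in $G$. We write $L$ for the set of leaves and $k=|L|$. A \emph{junction} is a node of degree at least three. The tree is a \emph{line} if it has no junction.

The agents form a set $N=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ has a strict ordering $P_i$ of $X$, whose best alternative $\tau(P_i)$ is her \emph{peak}. The ordering is \emph{single-peaked on $G$} if alternatives become worse along every path that starts at the peak. Let $\mathbb{P}(G)$ be the set of all such orderings.

\begin{defn}
A \emph{rule} is a map $f:\mathbb{P}(G)^n\to X$. It is \emph{strategy-proof} if there are no $P$, $i$ and $P_i'$ with $f(P_i',P_{-i})\;P_i\;f(P)$. It is \emph{anonymous} if permuting the agents never changes the outcome. It is \emph{unanimous} if it selects $a$ whenever all agents have peak $a$. It has \emph{no veto power} if it selects $a$ whenever at least $n-1$ agents have peak $a$.
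\end{defn}

Deleting an edge splits $X$ into two connected sets $B$ and $\overline B=X\setminus B$, called \emph{branches}. The endpoint of the edge that lies in $B$ is the \emph{root} of $B$. The \emph{branches at} a node $v$ are the components left when $v$ is deleted. If $B$ has root $v$, then $\overline B$ is one of the branches at $v$. The others, called the \emph{children} of $B$, partition $B\setminus\{v\}$.

We use the following elementary properties of trees. Every branch contains a leaf, and $\{\ell\}$ is a branch for each $\ell\in L$. A branch properly contained in $B$ lies in a child of $B$. Any two branches are disjoint, are nested, or cover $X$. For $a\ne b$, some branch contains $a$ but not $b$.

The next statement is the theorem of \cite{np} on voting by issues, specialized to trees.

\begin{fact}
A rule $f$ is unanimous and strategy-proof if and only if for each branch $B$ there is a family $\W_B(f)$ of subsets of $N$, closed under supersets and containing $N$ but not $\emptyset$, such that for every profile $P$,
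\begin{equation}\label{issues}
f(P)\in B\iff\{i\in N:\tau(P_i)\in B\}\in\W_B(f).
\end{equation}
\end{fact}

We say that $W$ \emph{wins} $B$ under $f$ if $W\in\W_B(f)$. Three consequences of \eqref{issues} will be needed.
\begin{enumerate}
\item[(W1)] $W$ wins $B$ if and only if $N\setminus W$ does not win $\overline B$.
\item[(W2)] Two coalitions that win disjoint branches intersect.
\item[(W3)] If $\W_B(f)\subseteq\W_B(g)$ for every branch $B$, then $f=g$.
\end{enumerate}
For (W1), place the peaks of $W$ in $B$ and the others in $\overline B$. For (W2), disjoint coalitions could place their peaks in their respective branches, and the outcome would lie in both. For (W3), every branch that contains $f(P)$ also contains $g(P)$.

The \emph{median} of a list of nodes of odd length is the unique node that minimizes the total distance to the entries. It lies in a branch if and only if more than half of the entries do. For odd $n$, \emph{majority rule} selects the median of the peaks.

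\begin{defn}
A \emph{phantom median} is a rule that selects the median of the $n$ peaks and $n-1$ fixed nodes, not necessarily distinct, called its \emph{phantoms}.
\end{defn}

If $r_B$ of the phantoms lie in $B$, then
\begin{equation}\label{quota}
W\text{ wins }B\iff|N\setminus W|\le r_B.
\end{equation}

\section{Hierarchies of Extreme Rules on a Tree}\label{hier}

For nodes $c$ and $y_1,\dots,y_m$, let $f^c(y_1,\dots,y_m)$ be the node nearest to $c$ in the smallest subtree containing $y_1,\dots,y_m$. This is the \emph{target rule} with target $c$ \citep[see][]{klaus}. When $c$ is a leaf, it is an \emph{extreme rule}. For every branch $B$,
\begin{equation}\label{gate}
f^c(y_1,\dots,y_m)\in B\iff
\begin{cases}
y_j\in B\text{ for some }j,&\text{if }c\in B,\\
y_j\in B\text{ for all }j,&\text{if }c\notin B.
\end{cases}
\end{equation}
To see this, let $c\in B$. If some $y_j$ is in $B$, the selected node lies on the path from $c$ to $y_j$, and hence in $B$. If none is, the whole subtree lies in $\overline B$. The second line of \eqref{gate} is the first line applied to $\overline B$.

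\begin{defn}
Let $\emptyset\ne T\subseteq X$. A \emph{$T$-hierarchy} is a non-empty finite sequence of \emph{councils}. Each council has a target $c\in T$ and a non-empty set of members, each of which is an agent or an earlier council. An agent proposes her peak. A council proposes the value of $f^c$ at the proposals of its members. The hierarchy \emph{computes} the rule that selects the proposal of the last council.
\end{defn}

Let $\HH(T)$ be the set of rules computed by $T$-hierarchies. Thus $\HH(L)$ consists of the compositions of extreme rules, and $\HH(X)$ of the compositions of target rules. Two observations complete this section.

\begin{remark}
An agent or a council may belong to any number of later councils. A council may also have a single member, so every dictatorship belongs to $\HH(T)$.
\end{remark}

\begin{remark}\label{union}
Identify each agent and each council with the rule given by its proposal. Under agent $i$, a coalition wins a branch if and only if it contains $i$. By \eqref{gate} and induction, a council $g$ with target $c$ and members $g_1,\dots,g_m$ satisfies \eqref{issues} with
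\[
\W_B(g)=\bigcup_j\W_B(g_j)\ \text{ if }c\in B,
\qquad
\W_B(g)=\bigcap_j\W_B(g_j)\ \text{ if }c\notin B.
\]
Hence every rule in $\HH(X)$ is unanimous and strategy-proof.
\end{remark}

\section{The Main Results}\label{main}

The characterization rests on two properties.

\begin{defn}
A unanimous and strategy-proof rule has the \emph{common member property} if the following holds at every node $v$. If $B_1,\dots,B_m$ are the branches at $v$ and $W_j$ wins $B_j$ for each $j$, then $W_1\cap\dots\cap W_m\ne\emptyset$.
\end{defn}

Equivalently, however the agents are divided into groups, one for each direction out of $v$, some group can block the move in its own direction.

\begin{defn}
A rule \emph{compromises only at junctions} if, at every profile, its outcome is either some agent's peak or a junction.
\end{defn}

\begin{theorem}\label{t1}
Let $f$ be a rule on $\mathbb{P}(G)^n$.
\begin{enumerate}
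\item[(a)] $f\in\HH(X)$ if and only if $f$ is unanimous, is strategy-proof and has the common member property.
\item[(b)] $f\in\HH(L)$ if and only if $f$ has these three properties and compromises only at junctions.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{union}, we may assume that $f$ is unanimous and strategy-proof. A \emph{winning list} for $f$ is a list $(B_1,W_1),\dots,(B_m,W_m)$ in which each $W_j$ wins the branch $B_j$ under $f$. Branches may repeat. The list is \emph{$T$-disjoint} if $B_j\cap B_{j'}\cap T=\emptyset$ whenever $j\ne j'$. We first treat an arbitrary non-empty set $T$ of targets.

\begin{claim}\label{cl1}
$f\in\HH(T)$ if and only if the coalitions in every $T$-disjoint winning list for $f$ have a common member.
\end{claim}

\begin{proof}
For necessity, we use induction along the hierarchy. The condition holds for agent $i$, since all her winning coalitions contain $i$. Take a $T$-disjoint winning list for a council with target $c\in T$. After renumbering, $c$ lies in none of $B_2,\dots,B_m$. By Remark~\ref{union}, $W_1$ wins $B_1$ under some member, and for $j\ge2$, $W_j$ wins $B_j$ under every member. So the list is a winning list for some member, and the induction hypothesis applies.

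For sufficiency, we show by induction on $m$ that every winning list for $f$ is a winning list for some $g\in\HH(T)$.

\medskip
\textbf{Case 1:} The list is $T$-disjoint. This includes the case $m=1$. The coalitions have a common member, and we take $g$ to be her dictatorship.

\medskip
\textbf{Case 2:} After renumbering, some $c\in T$ lies in $B_1\cap B_2$. For $j=1,2$, the induction hypothesis gives $g_j\in\HH(T)$ for the list with its $j$th entry removed. Let $g=f^c(g_1,g_2)\in\HH(T)$. For $j\ge3$, $W_j$ wins $B_j$ under both $g_1$ and $g_2$, and hence under $g$. Since $W_1$ wins $B_1$ under $g_2$ and $c\in B_1$, it also wins $B_1$ under $g$. The argument for $W_2$ is symmetric.

\medskip
Now take the list of all pairs $(B,W)$ with $W\in\W_B(f)$. The resulting $g$ equals $f$ by (W3).
\end{proof}

\begin{claim}\label{cl2}
$f$ has the common member property if and only if the coalitions in every winning list with pairwise disjoint branches have a common member.
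\end{claim}

\begin{proof}
The branches at a node are pairwise disjoint, which gives one direction. For the other, assume the common member property. We prove the following by induction on $|B|$: if the branches of a winning list are pairwise disjoint and lie in a branch $B$, then $W=\bigcap_jW_j$ wins $B$. An empty intersection is read as $N$.

This is clear if the list is empty or if some $B_j$ equals $B$. Otherwise each $B_j$ lies in a child of $B$. By the induction hypothesis, each child $C$ is won by
\[
V_C=\bigcap_{j:\,B_j\subseteq C}W_j,
\]
and $W=\bigcap_CV_C$. If $W$ did not win $B$, then $N\setminus W$ would win $\overline B$ by (W1). The coalitions $V_C$ and $N\setminus W$ would then violate the common member property at the root of $B$.

Now take any winning list with pairwise disjoint branches. The first $m-1$ branches lie in $\overline{B_m}$, so $W_1\cap\dots\cap W_{m-1}$ wins $\overline{B_m}$. By (W2), it meets $W_m$.
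\end{proof}

Part (a) follows from Claim~\ref{cl2} and Claim~\ref{cl1} with $T=X$. We turn to part (b).

\medskip
$(\Rightarrow)$ Let $f\in\HH(L)$. By (a), only the last property needs proof. A leaf $\ell$ that is nobody's peak is not selected, because $\emptyset$ does not win $\{\ell\}$. Let $v$ have degree two, and consider a council none of whose members proposes $v$. Let $C$ be the branch at $v$ that contains the council's target, and let $C'$ be the other. If some member's proposal is in $C$, so is the council's, by \eqref{gate}. Otherwise all the proposals are in $C'$, and so is the council's. By induction, $v$ is selected only if it is a peak.

\medskip
$(\Leftarrow)$ Let $f$ have the four properties. Suppose that the root $v$ of a branch $B$ has degree two, and let $C=B\setminus\{v\}$ be the only child of $B$. Given a coalition $W$, place its peaks in $C$ and the other peaks in $\overline B$. The outcome is not $v$, so it lies in $B$ if and only if it lies in $C$. Thus $B$ and $C$ have the same winning coalitions. They also contain the same leaves.

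Take an $L$-disjoint winning list. By repeatedly replacing such a branch $B$ with $C$, we may assume that no root has degree two. We show that the branches are then pairwise disjoint. Suppose that $B_1$ and $B_2$ meet. They are not nested, since they share no leaf. So they cover $X$, and $\overline{B_2}$ is properly contained in $B_1$. Hence $\overline{B_2}$ lies in a child of $B_1$. As the root of $B_1$ does not have degree two, $B_1$ has a second child. That child lies in $B_1\cap B_2$ and contains a leaf, a contradiction.

By Claim~\ref{cl2}, the coalitions in the list have a common member. By Claim~\ref{cl1}, $f\in\HH(L)$.
\end{proof}

For anonymous rules, the characterization takes an explicit form.

\begin{theorem}\label{t2}
The anonymous rules in $\HH(X)$ are exactly the phantom medians. The anonymous rules in $\HH(L)$ are exactly the phantom medians whose phantoms all lie at leaves and junctions.
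\end{theorem}

\begin{proof}
Let $f$ be anonymous, unanimous and strategy-proof. Whether a coalition wins a branch depends only on its size. So \eqref{quota} holds for some integers $r_B\in\{0,\dots,n-1\}$, and (W1) gives $r_B+r_{\overline B}=n-1$. For each node $v$, define
\[
p_v=n-1-\sum_{C\text{ a branch at }v}r_C.
\]
The common member property fails at $v$ if and only if $N$ can be covered by sets of sizes at most $r_C$, one for each branch $C$ at $v$. This happens if and only if $p_v<0$. By Theorem~\ref{t1}, $f\in\HH(X)$ if and only if $p_v\ge0$ for all $v$.

If $f$ is a phantom median, then $p_v$ is the number of phantoms at $v$, so $f\in\HH(X)$. Conversely, suppose that $p_v\ge0$ for all $v$, and place $p_v$ phantoms at $v$. If $B$ has root $v$, then
\[
r_B=n-1-r_{\overline B}=p_v+\sum_{C\text{ a child of }B}r_C.
\]
By induction on $|B|$, each branch $B$ contains exactly $r_B$ phantoms. There are $r_B+r_{\overline B}=n-1$ in all. By \eqref{quota} and (W3), $f$ is the median with these phantoms.

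Finally, let $v$ have degree two, with branches $C$ and $C'$. Suppose that $a$ peaks lie in $C$ and $n-a$ lie in $C'$. The outcome is $v$ if and only if $n-a>r_C$ and $a>r_{C'}$. Such an integer $a$ exists if and only if $p_v\ge1$. The second statement now follows from Theorem~\ref{t1}(b).
\end{proof}

We can now measure what is lost by using hierarchies. The \emph{ratio} of a rule $f$ is the least $\alpha\ge1$ such that
\[
\sum_{i\in N}d(f(P),\tau(P_i))\le\alpha\sum_{i\in N}d(a,\tau(P_i))
\quad\text{for all }P\text{ and all }a\in X.
\]
Majority rule has ratio one on every tree.

\begin{corollary}\label{c1}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge3$, $\HH(X)$ contains every unanimous and strategy-proof rule if and only if $G$ is a line.
\item[(b)] For odd $n\ge3$, majority rule belongs to $\HH(L)$ if $G$ is a line, and lies outside $\HH(X)$ otherwise.
\item[(c)] Let $q=\lceil n/k\rceil$. The smallest ratio of a rule in $\HH(X)$ is $\max\{1,(n-q)/q\}$. It is attained by an anonymous rule in $\HH(L)$, and it tends to $k-1$ as $n\to\infty$.
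\end{enumerate}
\end{corollary}

\begin{proof}
(a) On a line, the common member property follows from (W2). At a junction, the median of the peaks of agents $1$, $2$ and $3$ violates it, since each of $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ wins every branch.

(b) Majority rule has $r_B=(n-1)/2$ for every $B$. On a line, it is the median with $(n-1)/2$ phantoms at each end. At a junction $v$, it has $p_v<0$.

(c) Let $f\in\HH(X)$. Cover $N$ by sets $N_\ell$ of size $q$, one for each $\ell\in L$. Their complements have no common member. By Claim~\ref{cl2}, some $N\setminus N_\ell$ does not win $\{\ell\}$. Place the peaks of $N\setminus N_\ell$ at $\ell$ and the other $q$ peaks at the neighbor of $\ell$. The outcome is not $\ell$, so its total distance is at least $n-q$. The total distance of $\ell$ is $q$. This gives the lower bound.

Since $k(q-1)\le n-1$, we can place all $n-1$ phantoms at leaves with at least $q-1$ at each. Then every branch contains at most $n-q$ phantoms, so every winning coalition has at least $q$ members. The total distance of a node is the sum, over all edges, of the number of peaks on the far side of the edge. Fix an edge, and let $w\ge q$ be the number of peaks on the same side as the outcome. This edge contributes $n-w$ to the total distance of the outcome, and at least $\min\{w,n-w\}$ to that of any node. The upper bound follows because
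\[
n-w\le\max\{1,(n-q)/q\}\cdot\min\{w,n-w\}.\qedhere
\]
\end{proof}

The last theorem concerns the number of councils. For $n=k+1$, let $f^*$ be the median with one phantom at each leaf.

\begin{theorem}\label{t3}
Let $G$ be a tree with $k$ leaves.
\begin{enumerate}
\item[(a)] If $n\le k$, no rule in $\HH(X)$ is free of veto power. If $n>k$, some rule in $\HH(L)$ is. If $n=k+1$, then $f^*$ is the only such rule in $\HH(X)$.
\item[(b)] Every anonymous rule in $\HH(L)$ is computed by an $L$-hierarchy of at most $6k\,n^{2k}$ two-member councils. For $f^*$, at most $k2^k$ are needed.
\item[(c)] Every $X$-hierarchy that computes $f^*$ has at least $\exp(\lfloor k/4\rfloor/4)$ councils, whatever their sizes.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A unanimous and strategy-proof rule has no veto power if and only if each coalition $N\setminus\{i\}$ wins every branch. If $n\le k$, assign the agents to distinct leaves $\ell_i$. The pairs $(\{\ell_i\},N\setminus\{i\})$ cannot form a winning list for a rule in $\HH(X)$, by Claim~\ref{cl1}. If $n>k$, place all phantoms at leaves, with at least one at each. By \eqref{quota}, the resulting rule has no veto power.

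Let $n=k+1$, and let $f\in\HH(X)$ have no veto power. Suppose that $W$ wins a branch $B$ containing $b$ leaves. If $|W|\le k-b$, assign the members of $W$ to distinct leaves $\ell_i\in\overline B$. Then $(B,W)$ and the pairs $(\{\ell_i\},N\setminus\{i\})$ for $i\in W$ contradict Claim~\ref{cl1}. Hence $|N\setminus W|\le b$, and $W$ wins $B$ under $f^*$. By (W3), $f=f^*$.

\bigskip
(b) For a multiset $\Phi$ of $t\le n-1$ nodes, let $M_\Phi$ be the median of $\Phi$ and the peaks of agents $1,\dots,t+1$. In particular, $M_\emptyset=\tau(P_1)$. We write $\Phi-c$ for $\Phi$ with one copy of $c$ removed.

\begin{claim}\label{cl3}
Let $t\ge1$, and let $c_1,\dots,c_h$ be the distinct nodes of $\Phi$. Define
\[
z_0=\tau(P_{t+1}),\qquad z_j=f^{c_j}(z_{j-1},M_{\Phi-c_j})\quad(j=1,\dots,h).
\]
Then $z_h=M_\Phi$.
\end{claim}

\begin{proof}
Fix a branch $B$. Let $r$ be the number of entries of $\Phi$ in $B$, and let $a$ be the number of agents among $1,\dots,t$ whose peaks lie outside $B$. By \eqref{quota}, the condition for $M_{\Phi-c}\in B$ is $a\le r-1$ when $c\in B$, and $a\le r$ when $c\notin B$. We apply \eqref{gate} in three cases.

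\medskip
\textbf{Case 1:} $a<r$. Then $M_\Phi$ and all the $M_{\Phi-c_j}$ lie in $B$. Since $r\ge1$, some $c_j$ lies in $B$. Hence $z_j,\dots,z_h\in B$.

\medskip
\textbf{Case 2:} $a>r$. Then $M_\Phi$ and all the $M_{\Phi-c_j}$ lie in $\overline B$. Since $r<a\le t$, some $c_j$ lies in $\overline B$. Hence $z_j,\dots,z_h\in\overline B$.

\medskip
\textbf{Case 3:} $a=r$. Then $M_\Phi\in B$ if and only if $z_0\in B$. For each $j$, exactly one of $c_j$ and $M_{\Phi-c_j}$ lies in $B$. Hence $z_j\in B$ if and only if $z_{j-1}\in B$.

\medskip
So $z_h$ and $M_\Phi$ lie in the same branches, and they are equal.
\end{proof}

Consider a phantom median with $p_v$ phantoms at $v$, occupying $h$ distinct nodes. Apply Claim~\ref{cl3} to the sub-multisets of its phantoms in order of size. This computes the rule with at most $h\prod_v(p_v+1)$ two-member councils, whose targets are phantoms. For $f^*$, the bound is $k2^k$.

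For a general anonymous rule in $\HH(L)$, the phantoms lie at leaves and junctions. There are at most $k-2$ junctions, so the bound is at most $2k\,n^{2k}$. It remains to replace each council whose target is a junction $v$ by three councils whose targets are leaves. Choose leaves $\ell_1,\ell_2,\ell_3$ in distinct branches at $v$. Then
\[
f^v(x,y)=f^{\ell_3}\bigl(f^{\ell_1}(x,y),f^{\ell_2}(x,y)\bigr).
\]
Indeed, a branch containing both of $x$ and $y$ contains both sides, and a branch containing neither contains neither side. Suppose that $B$ contains exactly one of $x$ and $y$. By \eqref{gate}, the left side is in $B$ if and only if $v\in B$. The right side is in $B$ if and only if at least two of $\ell_1,\ell_2,\ell_3$ are. These conditions agree, since $v$ is the median of the three leaves.

\bigskip
(c) Let $s=\lfloor k/4\rfloor$. We may assume that $s\ge1$. Fix a hierarchy that computes $f^*$. For each agent or council $g$, define
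\[
A(g)=\{(\ell,i)\in L\times N: N\setminus\{i\}\text{ wins }\{\ell\}\text{ under }g\}.
\]
For agent $i$, this set is $L\times(N\setminus\{i\})$. For the last council, it is $L\times N$. If $g$ is a council with target $c$, Remark~\ref{union} gives the following.
\begin{enumerate}
\item[$(\ast)$] A pair $(\ell,i)\in A(g)$ belongs to $A(g')$ for every member $g'$ of $g$ if $\ell\ne c$, and for some member if $\ell=c$.
\end{enumerate}

A \emph{matching} is a subset of $L\times N$ in which no leaf and no agent appears twice. Let $\rho$ be a matching of size $k-2s$. It leaves $2s$ leaves and $2s+1$ agents unmatched, and we call these \emph{free}.

\begin{claim}\label{cl4}
There is a council $g$ such that $\rho\subseteq A(g)$ and at least $s(s+1)$ pairs of a free leaf and a free agent lie outside $A(g)$.
\end{claim}

\begin{proof}
Call agent $i$ \emph{spare} for $g$ if she is the unmatched agent of some matching $\sigma$ of size $k$ with $\rho\subseteq\sigma\subseteq A(g)$. Spare agents are free. The \emph{score} of $i$ at $g$ is the number of free leaves $\ell$ with $(\ell,i)\in A(g)$.

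If $g$ is an agent, then only $g$ herself can be spare, and her score is zero. Suppose that $i$ is spare for a council $g$ by means of $\sigma$. At most one pair of $\sigma$ involves the target of $g$, so by $(\ast)$ some member $g'$ has $\sigma\subseteq A(g')$. Thus $i$ is spare for $g'$. By $(\ast)$ again, her score at $g$ exceeds her score at $g'$ by at most one.

The last council has a spare agent with score $2s$. Let $g$ be the first council that has a spare agent $i$ with score at least $s$, and let $\sigma$ be a corresponding matching. By the previous paragraph, every agent who is spare for $g$ has score at most $s$ there. For each of the $s$ free leaves $\ell$ with $(\ell,i)\in A(g)$, rematching $\ell$ to $i$ shows that the partner of $\ell$ in $\sigma$ is also spare for $g$. So $g$ has at least $s+1$ spare agents. Each of them forms a pair outside $A(g)$ with at least $s$ of the $2s$ free leaves.
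\end{proof}

Now draw $\rho$ at random, one pair at a time, choosing uniformly among the pairs of an unmatched leaf and an unmatched agent. Fix a council $g$, and consider the step at which $u$ leaves and $u+1$ agents remain, where $2s+1\le u\le k$. For $g$ to satisfy the conclusion of Claim~\ref{cl4}, at least $s(s+1)$ of the $u(u+1)$ available pairs must lie outside $A(g)$, and the pair drawn must lie inside $A(g)$. Given any earlier draws, the probability of this is at most $1-s(s+1)/(u(u+1))$. Hence $g$ satisfies the conclusion with probability at most
\[
\prod_{u=2s+1}^{k}\Bigl(1-\frac{s(s+1)}{u(u+1)}\Bigr)
\le\exp\Bigl(-s(s+1)\Bigl(\frac1{2s+1}-\frac1{4s+1}\Bigr)\Bigr)
\le e^{-s/4}.
\]
The first inequality uses $k\ge4s$, and the second uses $8s(s+1)\ge(2s+1)(4s+1)$. For every $\rho$, some council satisfies the conclusion. So there are at least $e^{s/4}$ councils.
\end{proof}

Three remarks on the scope of these results close the paper.

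\begin{remark}
$\HH(X)$ is exactly the class of compositions of unanimous and strategy-proof two-agent rules. By \eqref{gate}, a target rule is an iterate of its two-member version. Conversely, pairwise intersecting non-empty subsets of $\{1,2\}$ have a common member. So by (W2) and Theorem~\ref{t1}, every unanimous and strategy-proof two-agent rule is a hierarchy of target rules. The limits in Corollary~\ref{c1} and Theorem~\ref{t3}(a) therefore apply to every composition of such rules.
\end{remark}

\begin{remark}
The exponential cost in Theorem~\ref{t3}(c) disappears if councils may also take the median of three proposals. The Boolean majority function of an odd number of variables has a formula of polynomial size that uses only three-input majority gates and no constants \citep[Theorem~1]{kp}. Applied branch by branch, this formula computes the median of $2n-1$ nodes. Each phantom $\ell$ of $f^*$ can be replaced by the proposal of a council of all agents with target $\ell$. On a branch containing some but not all of the peaks, that proposal is on the same side as $\ell$. On any other branch, the $n$ peaks alone determine the side of the median. Hence polynomially many councils suffice for $f^*$.
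\end{remark}

\begin{remark}
The agreement between hierarchies and phantom medians can fail outside trees. Let $\Gamma$ be a finite graph of conflicts between projects, and let an alternative be a conflict-free set of projects. Take as branches the sets of alternatives that include, or that exclude, a given project. Then \eqref{gate} still defines target rules, and the proof of Claim~\ref{cl1} applies unchanged to rules of the form \eqref{issues}. Consider a rule that adopts project $u$ when at most $r_u\le n-1$ agents oppose it. Two branches are disjoint only if they are complementary or require conflicting projects. So the rule is a hierarchy of target rules if and only if $\sum_{u\in K}r_u\le n-1$ for every clique $K$ of $\Gamma$. It is a phantom median if and only if some list of $n-1$ alternatives includes each $u$ exactly $r_u$ times. The replication lemma of \cite{lovasz} states that duplicating a node into two adjacent copies preserves perfection. It follows that the two conditions agree for all $n$ and all such quotas if and only if $\Gamma$ is a perfect graph. When $\Gamma$ is a five-cycle, for example, majority rule among three agents is a hierarchy but not a phantom median.
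\end{remark}

\begin{thebibliography}{99}

\bibitem[Baker and Pixley(1975)]{baker}
Baker, K.~A. and A.~F. Pixley (1975): ``Polynomial interpolation and the Chinese remainder theorem for algebraic systems,'' \emph{Mathematische Zeitschrift}, 143, 165--174.

\bibitem[Beame and Pitassi(1996)]{beame}
Beame, P. and T. Pitassi (1996): ``Simplified and improved resolution lower bounds,'' in \emph{Proceedings of FOCS 1996}.

\bibitem[Bhattacharya and Pramanik(2026)]{bp}
Bhattacharya, M. and A. Pramanik (2026): ``A simple characterization of single-peaked domains,'' arXiv:2604.26563.

\bibitem[Buss and Pitassi(1998)]{buss}
Buss, S. and T. Pitassi (1998): ``Resolution and the weak pigeonhole principle,'' in \emph{Proceedings of CSL 1997}.

\bibitem[Cohen et~al.(2013)]{cohen}
Cohen, G., I.~B. Damg{\aa}rd, Y. Ishai, J. K\"olker, P.~B. Miltersen, R. Raz and R.~D. Rothblum (2013): ``Efficient multiparty protocols via log-depth threshold formulae,'' in \emph{Proceedings of CRYPTO 2013}.

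\bibitem[Danilov(1994)]{danilov}
Danilov, V.~I. (1994): ``The structure of non-manipulable social choice rules on a tree,'' \emph{Mathematical Social Sciences}, 27, 123--131.

\bibitem[Fishburn(1971)]{fishburn}
Fishburn, P.~C. (1971): ``The theory of representative majority decision,'' \emph{Econometrica}, 39, 273--284.

\bibitem[Haken(1985)]{haken}
Haken, A. (1985): ``The intractability of resolution,'' \emph{Theoretical Computer Science}, 39, 297--308.

\bibitem[Klaus(2001)]{klaus}
Klaus, B. (2001): ``Target rules for public choice economies on tree networks and in Euclidean spaces,'' \emph{Theory and Decision}, 51, 13--29.

\bibitem[Kozachinskiy and Podolskii(2020)]{kp}
Kozachinskiy, A. and V. Podolskii (2020): ``Multiparty Karchmer--Wigderson games and threshold circuits,'' arXiv:2002.07444.

\bibitem[Lov\'asz(1972)]{lovasz}
Lov\'asz, L. (1972): ``Normal hypergraphs and the perfect graph conjecture,'' \emph{Discrete Mathematics}, 2, 253--267.

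\bibitem[Moulin(1980)]{moulin}
Moulin, H. (1980): ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, 35, 437--455.

\bibitem[Murakami(1966)]{murakami}
Murakami, Y. (1966): ``Formal structure of majority decision,'' \emph{Econometrica}, 34, 709--718.

\bibitem[Nehring and Puppe(2007)]{np}
Nehring, K. and C. Puppe (2007): ``The structure of strategy-proof social choice. Part I: General characterization and possibility results on median spaces,'' \emph{Journal of Economic Theory}, 135, 269--305.

\bibitem[Savaglio and Vannucci(2022)]{sav}
Savaglio, E. and S. Vannucci (2022): ``Strategy-proof aggregation rules in median semilattices with applications to preference aggregation,'' arXiv:2208.12732.

\bibitem[Schummer and Vohra(2002)]{sv}
Schummer, J. and R.~V. Vohra (2002): ``Strategy-proof location on a network,'' \emph{Journal of Economic Theory}, 104, 405--428.

\end{thebibliography}

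\end{document}
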